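# A Communication Dichotomy for Distributed Consistent Data Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed data association, a network of sensors reconciles pairwise matchings of $m$ targets. The methods of Leonardos, Zhou and Daniilidis [1] do this by exchanging $m\times m$ matrices. We ask how little communication can suffice when the matchings are permutations, the sensor graph is fixed, connected and undirected, and the sensors share random bits and may err with probability $1/3$. For deciding consistency we prove a dichotomy. If consistency on cycles of length three and four always implies consistency, then three bits per sensor suffice on average, for every $m$. On every other graph, $\Omega(\sqrt m)$ bits are necessary and $O(m)$ are sufficient. The upper bound is tight on graphs that wind around a cycle of length eight. No algorithm can tell from the graph which side of the dichotomy holds. Computing labels for consistent matchings costs $\Theta(m\log m)$ bits, unless one sensor is adjacent to all others.

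## I. INTRODUCTION

Sensors that observe a common scene list its targets in unrelated orders. Neighboring sensors can match their lists, and the matchings describe a single labeling of the scene exactly when they compose to the identity around every cycle. A failure of this condition shows that some match is wrong. Since no sensor sees a long cycle in full, finding such a failure takes communication.

Leonardos, Zhou and Daniilidis [1] formulate this problem for networks with limited communication. They define consistency through triples of sensors, and their algorithms send $m^2$ real numbers along each edge in each round. When does checking short cycles suffice, and how far can the messages be shortened? We show that these two questions are linked. Triangles and quadrilaterals can be checked at a cost independent of $m$. If they do not suffice on a graph, then every protocol on that graph pays a polynomial price in $m$.

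All results concern permutation matchings on a connected undirected graph with $n$ sensors, shared randomness and error at most $1/3$. Asymptotic notation refers to $m\to\infty$ with the graph fixed. We prove four results.

1) Deciding consistency costs at most $3(n-1)$ bits if the discrete fundamental group of the graph has no nontrivial finite quotient. Otherwise it costs between $\Omega(\sqrt m)$ and $O(m)$ bits (Theorem 6.4).
2) It costs $\Theta(m)$ bits on graphs that wind around a cycle of length eight (Theorem 7.1). For the other graphs on the hard side, we do not determine the exponent.
3) Whether the cost on a given graph stays bounded as $m$ grows is undecidable (Theorem 7.2).
4) Computing labels for a consistent input costs nothing if some sensor is adjacent to all others, and $\Theta(m\log m)$ bits otherwise (Theorem 6.5).

The main result is the lower bound in 1). It holds even on graphs where every division of the sensors into two parties gives a problem of constant cost.

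Section II discusses earlier work, and Sections III and IV set up the problem. Section V gives the protocols, Section VI the lower bounds, and Section VII examples. Longer proofs are in the Appendix.

## II. RELATED WORK

Pachauri et al. [2] introduced the spectral method that [1] decentralizes. Later analyses, such as those of Ling [3] and Huroyan and Lerman [4], concern recovery from noise. Aragues et al. [5] gave a distributed procedure for detecting inconsistent matches. Closest to our question, Hu et al. [6] gave a topological condition under which consistency on overlapping subgraphs implies global consistency. Our dichotomy adds a converse of a different kind: when the local checks fail to imply consistency, no other cheap protocol can replace them. We know of no earlier classification of graphs by the communication cost of consistency.

The group in our theorem is the discrete fundamental group of Barcelo et al. [7]. Kapulkin and Mavinkurve [8] developed its covering theory and constructed graphs with a prescribed group. Chapman and Lubotzky [9] studied query tests for permutation cocycles. Gowers and Viola [10] proved communication lower bounds for distinguishing two prescribed values of a group product. For permutations that task takes $O(\log m)$ bits per factor, by following one point, so it cannot give a polynomial bound here.

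Our protocols use standard fingerprinting and the idea of Freivalds [11]. The lower bound uses the inequality of Babai, Nisan and Szegedy [12]. Its last step, from small higher differences to a polynomial of low degree, follows the strategy of Sherstov [13] for multiparty set disjointness and ends as in Nisan and Szegedy [14]. The conjugation in Lemma 6.2 is the device behind the mitotic groups of Baumslag, Dyer and Heller [15]. Related finite branched covers were studied by Leary and Vankov [16]. Theorem 7.1 encodes a conjunction by a commutator, as in Barrington [17]. The steps that make the lower bound work on arbitrary graphs are Lemmas 6.1 and 6.2.

## III. PRELIMINARIES, NOTATION AND DEFINITIONS

### A. Graphs and Complexes

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph with $n\ge2$ vertices. The closed neighborhood $\mathcal N[i]$ consists of $i$ and its neighbors. We write $[k]=\{1,\dots,k\}$, $\mathfrak S_m$ for the symmetric group, and $e$ for the identity.

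A *complex* $K$ is a finite family of nonempty finite sets, called simplices, that is closed under taking nonempty subsets. It is a *cone* with apex $a$ if $S\cup\{a\}\in K$ for all $S\in K$. It is *flag* if every nonempty set of pairwise adjacent vertices is a simplex.

The *barycentric subdivision* $\operatorname{sd}K$ has the simplices of $K$ as vertices and their chains under inclusion as simplices. It is always flag. A map of vertices is *simplicial* if it sends simplices to simplices.

### B. Cocycles

A *cocycle* on $K$ with values in a finite group $\Gamma$ assigns $\alpha_{xy}\in\Gamma$ to each ordered pair with $\{x,y\}\in K$, so that
$$\alpha_{xy}\alpha_{yz}=\alpha_{xz}\qquad\text{whenever }\{x,y,z\}\in K.$$
Repeated vertices are allowed. A *relabeling* $g=(g_x)$, with $g_x\in\Gamma$, acts by
$$(g\cdot\alpha)_{xy}=g_x\alpha_{xy}g_y^{-1}.$$
Cocycles related by a relabeling are *equivalent*. A cocycle is *trivial* if it is equivalent to the constant cocycle $e$. On a cone with apex $a$ every cocycle is trivial, by the choice $g_x=\alpha_{ax}$.

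A simplicial map $\phi$ gives the pullback $(\phi^*\alpha)_{xy}=\alpha_{\phi(x)\phi(y)}$. For permutation cocycles, $\alpha\oplus\beta$ acts by $\alpha$ and $\beta$ on disjoint sets of targets, and $e_r$ is the constant cocycle on $r$ targets. Both operations respect equivalence.

### C. Known Results

We use the following facts.

**(F1)** [12] Let $z=(z_1,\dots,z_k)$ be uniform on a product of finite sets. Let $\chi(z)\in\{\pm1\}$, and let $F_u(z)\in[0,1]$ be independent of $z_u$. For independent copies $z^0,z^1$ of $z$,
$$\Big|\mathbb E\,\chi\prod_{u=1}^kF_u\Big|^{2^k}\le\mathbb E\prod_{\omega\in\{0,1\}^k}\chi(z_1^{\omega_1},\dots,z_k^{\omega_k}).$$

**(F2)** Whitney's inequality, with the constant of [18]. If $P$ is continuous on $[0,1]$ and $d\ge2$, some polynomial $Q$ of degree less than $d$ satisfies
$$\max_{[0,1]}|P-Q|\le3\sup\Big|\sum_{i=0}^d(-1)^i\binom diP(\theta+i\delta)\Big|.$$
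The supremum is over $\theta,\delta\ge0$ with $\theta+d\delta\le1$.

**(F3)** Markov's inequality. A polynomial $Q$ of degree at most $d$ satisfies $\max_{[0,1]}|Q'|\le2d^2\max_{[0,1]}|Q|$.

**(F4)** [19] Two parties holding subsets of $[N]$ need $\Omega(N)$ bits to decide disjointness with error $1/3$, even with shared randomness.

**(F5)** Shearer's inequality [20]. Let $\mathcal S$ be a finite set of $n$-tuples. If every coordinate lies in exactly $r$ of the sets $T_1,T_2,\dots$, then $|\mathcal S|^r$ is at most the product of the sizes of the projections of $\mathcal S$ onto these sets.

**(F6)** [21] No algorithm decides whether a finitely presented group has a nontrivial finite quotient.

## IV. PROBLEM FORMALIZATION

An *input* assigns permutations $\pi_{ij}=\pi_{ji}^{-1}\in\mathfrak S_m$ to the edges of $\mathcal G$. Sensor $i$ knows the permutations on its own edges. We set $\pi_{ii}=e$.

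**Definition 4.1 (Consistency).** An input is *consistent* if there are labels $\pi_i\in\mathfrak S_m$ with $\pi_{ij}=\pi_i\pi_j^{-1}$ on every edge. Equivalently, the product along every closed walk is $e$. The input is *locally consistent* if this product is $e$ along every cycle of length three or four.

**Definition 4.2 (Twistable graph).** A graph is *twistable* if, for some $m$, it has a locally consistent input that is not consistent.

Let $A_1(\mathcal G)$ be the fundamental group of $\mathcal G$ with a disc attached along every cycle of length three or four. Relabel an input so that it equals $e$ on a spanning tree. Locally consistent inputs then correspond to homomorphisms $A_1(\mathcal G)\to\mathfrak S_m$, and only the trivial homomorphism is consistent. Hence $\mathcal G$ is twistable exactly when $A_1(\mathcal G)$ has a nontrivial finite quotient.

In a *protocol*, the sensors know $\mathcal G$, share a random string, and send bits one at a time. Every bit is seen by all sensors. The random string and the transcript determine who speaks next, when the protocol stops, and its verdict. The *cost* is the largest possible total number of bits.

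**Definition 4.3 (Cost of consistency).** $R(\mathcal G,m)$ is the least cost of a protocol that decides consistency with error at most $1/3$ on every input.

*Remark 1.* Letting all sensors see every bit only strengthens the lower bounds. Our protocols need just the edges of a spanning tree. The lower bounds on $R$ also apply to estimating, within any multiplicative factor, the least number of matches that disagree with a labeling. This is the objective relaxed by the spectral method of [1], and it is zero exactly on consistent inputs.

The *neighborhood complex* of $\mathcal G$ consists of the nonempty subsets of the sets $\mathcal N[i]$. Local consistency is equivalent to
$$\pi_{xi}\pi_{iy}=\pi_{xj}\pi_{jy}\qquad\text{for all }i,j\text{ and all }x,y\in\mathcal N[i]\cap\mathcal N[j].\tag{1}$$
A locally consistent input therefore extends to a cocycle on this complex, by $\alpha_{xy}=\pi_{xi}\pi_{iy}$ for $x,y\in\mathcal N[i]$. Conversely, every $\mathfrak S_m$-valued cocycle on it restricts to a locally consistent input.

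## V. DISTRIBUTED FINGERPRINTING

### A. Algorithms

Fix a rooted spanning tree. Consider a list of equations $a_\lambda=b_\lambda$, each side of which is known to a specified sensor. The shared randomness supplies an independent random function $h_\lambda$, with values in $\mathbb F_2^r$, for each equation. The sensors add up
$$\sum_\lambda\big(h_\lambda(a_\lambda)+h_\lambda(b_\lambda)\big)$$
along the tree, and the root sends back one bit saying whether the sum is zero. This *$r$-bit check* costs $(r+1)(n-1)$ bits. The sum is zero if all equations hold and uniform otherwise.

**Algorithm 1.** Apply a 2-bit check to the equations (1).

**Algorithm 2.** The root chooses a uniform coloring $\xi:[m]\to\{0,1\}^2$ as its own coloring. Each sensor $i$ sends its coloring $\xi_i$ to its children, and child $j$ sets $\xi_j=\xi_i\circ\pi_{ij}$. The sensors then apply a 4-bit check to the equations $\xi_j=\xi_i\circ\pi_{ij}$ on all edges.

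### B. Properties

**Lemma 5.1.** Algorithm 1 decides local consistency with cost $3(n-1)$. Algorithm 2 decides consistency with cost $(2m+5)(n-1)$. Both have error less than $1/3$.

*Proof.* Sensors $i$ and $j$ know the two sides of (1), which gives the first claim.

For the second, let $\pi_i$ be the labels determined by the tree, with label $e$ at the root. Then $\xi_i=\xi\circ\pi_i^{-1}$, and the equation on edge $ij$ reads $\xi=\xi\circ\pi_i^{-1}\pi_{ij}\pi_j$. All these equations hold on a consistent input. On an inconsistent input, some $\pi_i^{-1}\pi_{ij}\pi_j$ moves a point, so its equation holds with probability at most $1/4$. The error is at most $1/4+1/16$. ∎

## VI. LOWER BOUNDS

### A. Deciding Consistency

A *test* on a complex $K$ is a function of $\mathfrak S_m$-valued cocycles of the form
$$f(\alpha)=\prod_{S\in K}f_S(\alpha|_S),\qquad 0\le f_S\le1.$$
For a fixed random string, the indicator of a transcript is a test on the neighborhood complex. Indeed, the transcript occurs exactly when each sensor, given its own data, would send the bits attributed to it.

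Let $\bar f(\alpha)=\mathbb E_gf(g\cdot\alpha)$, where $g$ is a uniform relabeling. For a signed measure $\nu$ on cocycles, define
$$\|\nu\|_K=\sup_f\Big|\sum_\alpha\nu(\alpha)\bar f(\alpha)\Big|,$$
with the supremum over tests. We write $\phi^*\nu$ for the image of $\nu$ under $\alpha\mapsto\phi^*\alpha$.

The first obstacle is that the views of the sensors overlap in an arbitrary pattern. The next lemma lets us subdivide the complex, at the price of a fixed power.

**Lemma 6.1.** For every complex $K$ there are a simplicial map $\phi:\operatorname{sd}K\to K$ and an integer $p\ge1$ such that, for all $m$ and all $\nu$ with $\sum_\alpha|\nu(\alpha)|\le1$,
$$\|\nu\|_K^p\le\|\phi^*\nu\|_{\operatorname{sd}K}.$$

The proof is in Appendix A.

After subdivision, we can switch a cocycle on by a conjunction of bits while hiding one bit from each region. Let $M$ be a flag complex with vertex set $[k]$, and let $X=\operatorname{sd}M$. The *region* $X_u$ is the subcomplex of $X$ induced on the simplices of $M$ that contain $u$. Each region $X_u$ is a cone with apex $\{u\}$. Every simplex of $X$ lies in some region, since we may choose $u$ in the smallest member of the chain.

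**Lemma 6.2.** Let $\alpha$ be a cocycle on $X$ with values in a finite group $H$. There are a finite group $\Gamma\supseteq H$ and $\Gamma$-valued cocycles $\alpha^s$ on $X$, for $s\in\{0,1\}^k$, such that:

(a) for each $u$, the restriction of $\alpha^s$ to $X_u$ does not depend on $s_u$;

(b) $\alpha^{(1,\dots,1)}$ is equivalent to $\alpha$, and every other $\alpha^s$ is trivial.

The proof is in Appendix B. In Appendix C we combine the two lemmas with (F1) to obtain the hard inputs.

**Lemma 6.3.** Let $\mathcal G$ be twistable, with neighborhood complex $K$. There is a positive integer $m_0$ with the following property. For each $m$, with $N=\lfloor m/m_0\rfloor$, there are $\mathfrak S_m$-valued cocycles $\alpha_0,\dots,\alpha_N$ on $K$ such that:

(a) the input given by $\alpha_t$ is consistent exactly when $t=0$;

(b) if $\mu_\theta$ is the law of $\alpha_t$ for $t\sim\operatorname{Bin}(N,\theta)$, then
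$$\Big\|2^{-d}\sum_{i=0}^d(-1)^i\binom di\mu_{\theta+i\delta}\Big\|_K\le4^{-d}\tag{2}$$
for all $d\ge1$ and all $\theta,\delta\ge0$ with $\theta+d\delta\le1$.

The main theorem follows, as shown in Appendix D.

**Theorem 6.4 (Dichotomy).** Let $\mathcal G$ be a connected graph with $n$ vertices. If $\mathcal G$ is not twistable, then $R(\mathcal G,m)\le3(n-1)$ for all $m$. If $\mathcal G$ is twistable, there is $\kappa(\mathcal G)>0$ such that, for all $m$,
$$\kappa(\mathcal G)\sqrt m-7\le R(\mathcal G,m)\le(2m+5)(n-1).$$
The lower bound holds even if the input is promised to be locally consistent.

### B. Computing Labels

We now consider the task posed in [1]. The input is consistent, and each sensor must output its own label as a function of its data, the transcript and the random string. With probability at least $2/3$, the labels must satisfy $\pi_{ij}=\pi_i\pi_j^{-1}$ on all edges.

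**Theorem 6.5.** If $\mathcal G$ has maximum degree $\Delta$, every protocol for this task has cost at least
$$\Big(\frac n{\Delta+1}-1\Big)\log_2m!-1.$$
Cost $(n-1)\lceil\log_2m!\rceil$ always suffices, and cost zero suffices if $\Delta=n-1$.

The proof is in Appendix E. Thus, on consistent inputs and with $\Delta<n-1$, the matrices of [1] can be replaced by $\Theta(m\log m)$ bits in total, and by no smaller order.

## VII. EXAMPLES

### A. Common Sensor Graphs

Chordal graphs and rectangular grids have trivial $A_1$, so they are not twistable. Chordal graphs include the complete graphs, and the graphs of [1] in which each video frame is matched to the ten frames on either side. On the latter, once $n>21$, consistency can be decided with $3(n-1)$ bits, although labels cost $\Theta(m\log m)$.

A cycle is twistable exactly when its length is at least five. Four sensors in a ring can therefore decide consistency with nine bits, while five need $\Omega(\sqrt m)$.

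For longer rings we obtain the exact order. Let $w:\mathcal V\to\mathbb Z_8$ change by $-1$, $0$ or $1$ along each edge. The integer sum of these changes along a closed walk, divided by eight, is its *winding number*. We say that $\mathcal G$ *winds around a cycle of length eight* if some such $w$ gives some closed walk a nonzero winding number. Examples are cycles of length at least eight, and toroidal grids with a side of length at least eight.

**Theorem 7.1.** If $\mathcal G$ winds around a cycle of length eight, then $R(\mathcal G,m)=\Theta(m)$.

The proof is in Appendix F.

### B. Graphs from Group Presentations

Every finitely presented group is $A_1$ of a finite graph (see [8]). This has the following consequence, proved in Appendix G.

**Theorem 7.2.** No algorithm decides, given a connected graph $\mathcal G$, whether $R(\mathcal G,m)$ is bounded in $m$. Moreover, $\kappa(\mathcal G)$ in Theorem 6.4 cannot be replaced by a positive, rational-valued, computable function of $n$.

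*Remark 2.* If $A_1(\mathcal G)$ is finite and nontrivial, Theorem 6.4 gives $\Omega(\sqrt m)$, yet every division of the sensors into two parties has constant cost. The parties first check (1). Each then knows the cocycle on the complex $K_1$ or $K_2$ generated by its closed neighborhoods, and reports whether it is trivial there.

To see that this suffices, form a graph with a vertex for each component of $K_1$ and of $K_2$, and an edge for each component of $K_1\cap K_2$. Its fundamental group is a free quotient of $\pi_1(K_1\cup K_2)=A_1(\mathcal G)$, so it is a tree. Trivializing labels can be matched along this tree.

## VIII. CONCLUSIONS AND FUTURE WORK

On a fixed connected graph, with shared randomness, deciding consistency costs either a bounded number of bits or $\Omega(\sqrt m)$ bits. The finite quotients of the discrete fundamental group determine which, and the distinction is undecidable.

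For twistable graphs outside Theorem 7.1, a gap between $\sqrt m$ and $m$ remains. It is open even for cycles of length five, six and seven. Another open direction is partial matchings, where sensors see different sets of targets.

## IX. APPENDIX

### A. Proof of Lemma 6.1

We subdivide one simplex at a time. Let $L$ be a subcomplex of $K$ containing all its vertices. The complex $K_L$ has the vertices of $K$ and a new vertex $z_\tau$ for each $\tau\in K\setminus L$. Its simplices are the nonempty sets
$$T\cup\{z_{\tau_1},\dots,z_{\tau_r}\},\qquad T\subset\tau_1\subset\dots\subset\tau_r,$$
where $r\ge0$, $T\in L\cup\{\emptyset\}$ and $\tau_i\in K\setminus L$. Then $K_K=K$, and $K_L=\operatorname{sd}K$ when $L$ has only vertices.

Let $\sigma$ be maximal in $L$, with $|\sigma|\ge2$. Put $J=K_L$, $J'=K_{L\setminus\{\sigma\}}$, $z=z_\sigma$ and
$$U=\sigma\cup\{z_\tau:\tau\supsetneq\sigma\}.$$
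The definition gives three facts.

(i) Every simplex of $J$ containing $\sigma$ lies in $U$.

(ii) For every $S\in J$, the set $(S\cap U)\cup\sigma$ is in $J$.

(iii) The simplices of $J'$ are the $S\in J$ with $S\not\supseteq\sigma$, and the sets $S\cup\{z\}$ with $S\in J\cup\{\emptyset\}$, $S\subseteq U$ and $S\not\supseteq\sigma$.

Choose $a\in\sigma$. Let $\phi:J'\to J$ send $z$ to $a$ and fix the other vertices. It is simplicial by (ii) and (iii). It suffices to prove
$$\|\nu\|_J^2\le\|\phi^*\nu\|_{J'}.\tag{3}$$
The lemma then follows by removing maximal simplices from $L$ in turn and composing the maps.

Neither side of (3) changes when a cocycle is replaced by an equivalent one. By (ii), the subcomplex of $J$ induced on $U$ is a cone with apex $a$. We may therefore assume that every cocycle in the support of $\nu$ equals $e$ on this subcomplex.

Fix a test $f$ on $J$. Write a relabeling as $(g,h)$, with $g$ on $U$ and $h$ outside $U$. By (i), the factors of $f((g,h)\cdot\alpha)$ with $S\supseteq\sigma$ depend only on the products $g_xg_y^{-1}$ for $x,y\in U$. Their product $F(g)$ is thus independent of $\alpha$. It satisfies $F(g\gamma^{-1})=F(g)$ for all $\gamma\in\mathfrak S_m$, where $(g\gamma^{-1})_x=g_x\gamma^{-1}$.

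Let $f^-$ be the product of the remaining factors. With all variables uniform and independent, set
$$D_\alpha(g)=\mathbb E_{\gamma,h}\,f^-\big((g\gamma^{-1},h)\cdot\alpha\big).$$
The invariance of $F$ gives $\bar f(\alpha)=\mathbb E_gF(g)D_\alpha(g)$. By Cauchy–Schwarz,
$$\Big|\sum_\alpha\nu(\alpha)\bar f(\alpha)\Big|^2\le\sum_\beta\nu(\beta)\sum_\alpha\nu(\alpha)\,\mathbb E_gD_\beta(g)D_\alpha(g).\tag{4}$$
Since $D_\beta$ has the same invariance as $F$,
$$\mathbb E_gD_\beta D_\alpha=\mathbb E_{h'}\mathbb E_{g,h,\gamma}\,f^-\big((g\gamma^{-1},h')\cdot\beta\big)\,f^-\big((g,h)\cdot\alpha\big).\tag{5}$$

Fix $\beta$ and $h'$, and regard $\gamma$ as the relabeling at the new vertex $z$. Put $\alpha'=(g,h,\gamma)\cdot\phi^*\alpha$. For $x\in U$,
$$\alpha'_{xz}=g_x\alpha_{xa}\gamma^{-1}=g_x\gamma^{-1}.$$
In the first copy of $f^-$ in (5), the factor indexed by $S$ is therefore a function of $\alpha'$ on $(S\cap U)\cup\{z\}$. In the second copy, it is a function of $\alpha'$ on $S$. Both sets are simplices of $J'$ by (iii).

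Hence the integrand in (5) is $f'(\alpha')$, where $f'$ is a test on $J'$ that depends on $\beta$ and $h'$ but not on $\alpha$. Each inner sum in (4) thus has absolute value at most $\|\phi^*\nu\|_{J'}$. As $\sum_\beta|\nu(\beta)|\le1$, this proves (3). ∎

### B. Proof of Lemma 6.2

For $v=0,\dots,k$ we construct a family indexed by $\{0,1\}^v$ that satisfies (b), and satisfies (a) for $u\le v$. For $v=0$, take $\alpha$ itself.

Suppose the family for $v-1$ has values in $\Gamma$. Let $A$ be the set of $u<v$ adjacent to $v$ in $M$, and let $B=[v-1]\setminus A$. Write the members of the family as $\alpha^{a,b}$, with $a\in\{0,1\}^A$ and $b\in\{0,1\}^B$. For $u\in B$, the regions $X_u$ and $X_v$ have no common vertex.

*Trivial extensions.* For a simplex $x$ of $M$, put
$$r(x)=\{v\}\cup\{u\in x:\{u,v\}\in M\}.$$
This is a simplex because $M$ is flag. The map $r$ preserves inclusion, so it is a simplicial map $X\to X_v$. It fixes $X_v$ and maps $X_u$ into $X_u$ for each $u\in A$.

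For $t\in\{0,1\}^B$, let $\beta^{a,t}=r^*(\alpha^{a,t}|_{X_v})$. This cocycle is trivial because $X_v$ is a cone. It equals $\alpha^{a,t}$ on $X_v$. For $u\in A$, its restriction to $X_u$ does not depend on $a_u$.

*A larger group.* The extension $\beta^{a,b}$ may depend on $b_u$ on $X_u$ for $u\in B$. To remove this dependence, we use all values of $t$ at once. Let
$$\Omega=\Gamma\times\Gamma^{\{0,1\}^B},\qquad\Gamma'=\operatorname{Sym}(\Omega).$$
Embed $\Gamma$ in $\Omega$ as the first factor, and $\Omega$ in $\Gamma'$ by left multiplication. For $b\in\{0,1\}^B$, define $\vartheta_b\in\Gamma'$ by
$$\vartheta_b\big(\omega_*,(\omega_t)_t\big)=\big(\omega_b\,\omega_*,(\omega_t)_t\big).$$
For any $(y_t)_t$, we have in $\Gamma'$
$$\vartheta_b\,\big(e,(y_t)_t\big)\,\vartheta_b^{-1}=\big(y_b,(y_t)_t\big).\tag{6}$$
Indeed, the left side sends $\omega_t$ to $y_t\omega_t$, and sends $\omega_*$ to $(y_b\omega_b)\omega_b^{-1}\omega_*=y_b\omega_*$.

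*The new family.* Let $g^b$ be the relabeling equal to $\vartheta_b$ on the vertices of $X_v$ and to $e$ elsewhere. Define
$$\tilde\alpha^{a,b,1}=\big(\alpha^{a,b},(\beta^{a,t})_t\big),\qquad\tilde\alpha^{a,b,0}=g^b\cdot\big(e,(\beta^{a,t})_t\big).$$
The first is equivalent to $\alpha^{a,b}$ and the second is trivial. This gives (b). For (a) there are three cases.

- On $X_v$, the two cocycles agree, by (6) and because $\beta^{a,b}=\alpha^{a,b}$ there.
- On $X_u$ with $u\in A$, none of $\alpha^{a,b}$, $\beta^{a,t}$ and $g^b$ depends on $a_u$.
- On $X_u$ with $u\in B$, we have $g^b=e$, the cocycle $\alpha^{a,b}$ does not depend on $b_u$, and $(\beta^{a,t})_t$ does not involve $b$.

This completes the induction. ∎

### C. Proof of Lemma 6.3

Let $\alpha$ be the cocycle on $K$ given by a locally consistent input that is not consistent. Put $M=\operatorname{sd}K$ and $X=\operatorname{sd}M$. The complex $M$ is flag and has $k\ge2$ vertices. Two applications of Lemma 6.1 give $\phi:X\to K$ and $p$ with
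$$\|\nu\|_K^p\le\|\phi^*\nu\|_X\qquad\text{whenever }\textstyle\sum|\nu|\le1.\tag{7}$$

Apply Lemma 6.2 to $\phi^*\alpha$, obtaining cocycles $\alpha^s$, and embed the resulting group in some $\mathfrak S_q$. From now on regard $\alpha$ as $\mathfrak S_q$-valued. Its input is still inconsistent, since an embedding preserves a nonidentity product along a cycle.

*One block.* Choose $\ell$ with $(1-2^{1-k})^{\ell/2^k}\le4^{-p}$, and let $Y=\{0,1\}^{\ell+1}$. For $y\in Y^k$, put
$$\psi(y)=y_{1,0}+\sum_{j=1}^{\ell}\prod_{u=1}^ky_{u,j}\pmod 2.$$
The linear term makes $\psi$ balanced. For $w,y\in Y^k$, let $s(w,y)\in\{0,1\}^k$ have $u$th bit $1$ exactly when $w_u=y_u$. Define
$$\zeta^y=\bigoplus_{w:\,\psi(w)=1}\alpha^{s(w,y)},$$
a cocycle on $X$ with $m_0=q|Y|^k/2$ targets. The number $m_0$ does not depend on $m$.

By Lemma 6.2, the restriction of $\zeta^y$ to $X_u$ does not depend on $y_u$. Also, $\zeta^y$ is trivial if $\psi(y)=0$, and is equivalent to $\phi^*\alpha\oplus e_{m_0-q}$ if $\psi(y)=1$.

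*Many blocks.* Set $\alpha_t=\alpha^{\oplus t}\oplus e_{m-tq}$. Then (a) holds. Let $\nu$ be the signed measure in (2), and note that $\sum|\nu|\le1$.

Draw $y^1,\dots,y^d$ independently and uniformly from $Y^k$. Independently of these and of one another, give each of $N$ blocks a tag. The tag is *on* with probability $\theta$, is $l$ with probability $\delta$ for each $l\in[d]$, and is *off* otherwise. A block carries $\phi^*\alpha\oplus e_{m_0-q}$, $\zeta^{y^l}$ or $e_{m_0}$, respectively. Let $Z$ be the direct sum of the blocks and $e_{m-Nm_0}$.

Let $i$ be the number of $l$ with $\psi(y^l)=1$, and put $\chi=(-1)^i$. Then $i\sim\operatorname{Bin}(d,1/2)$. Given $y^1,\dots,y^d$, the cocycle $Z$ is equivalent to $\phi^*\alpha_t$ with $t\sim\operatorname{Bin}(N,\theta+i\delta)$. So for every test $f$ on $X$, with $g$ an independent uniform relabeling,
$$\sum_\beta\nu(\beta)\bar f(\phi^*\beta)=\mathbb E\big[\chi\,f(g\cdot Z)\big].\tag{8}$$

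Fix $g$ and the tags, and put $z_u=(y^1_u,\dots,y^d_u)$. Assign each simplex of $X$ to a region containing it. This writes $f(g\cdot Z)=\prod_uF_u$, where $F_u\in[0,1]$ does not depend on $z_u$.

Now apply (F1). In the product over $\omega$, the linear terms of $\psi$ cancel because $k\ge2$. Each of the $\ell d$ monomials contributes $-1$ exactly when all $k$ of its bits differ between $z^0$ and $z^1$. These events are independent and have probability $2^{-k}$. The right side of (F1) is therefore $(1-2^{1-k})^{\ell d}$.

By the choice of $\ell$, (8) has absolute value at most $4^{-pd}$. Now (7) gives (2). ∎

### D. Proof of Theorem 6.4

The upper bounds are Lemma 5.1. For the lower bound, take a protocol of cost $c$ with error at most $1/3$ on locally consistent inputs. Use the cocycles of Lemma 6.3. Let $P(\theta)$ be the probability that the protocol accepts the input given by $g\cdot\alpha$, where $\alpha\sim\mu_\theta$ and $g$ is uniform. The function $P$ is continuous, with values in $[0,1]$.

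For each random string, the indicator of acceptance is a sum of at most $2^c$ tests. Hence (2) gives
$$\Big|\sum_{i=0}^d(-1)^i\binom diP(\theta+i\delta)\Big|\le2^c\,2^d\,4^{-d}=2^{c-d}.$$
Take $d=c+6$. By (F2), a polynomial $Q$ of degree less than $d$ satisfies $|P-Q|\le3/64<1/20$ on $[0,1]$.

Suppose $N\ge3$. Relabeling does not affect consistency, and $\operatorname{Bin}(N,3/N)$ is zero with probability at most $\exp(-3)<1/20$. Therefore
$$P(0)\ge\frac23,\qquad P(3/N)\le\frac13+\frac23\cdot\frac1{20}.$$
It follows that $Q(0)-Q(3/N)\ge1/5$, so $\max_{[0,1]}|Q'|\ge N/15$.

On the other hand, $|Q-1/2|\le11/20$ on $[0,1]$, so (F3) gives $\max_{[0,1]}|Q'|\le1.1\,d^2$. Thus
$$c\ge\sqrt{N/17}-6.$$
This also holds for $N<3$. Since $N=\lfloor m/m_0\rfloor$, we may take $\kappa(\mathcal G)=(17m_0)^{-1/2}$. ∎

### E. Proof of Theorem 6.5

Passing labels down a spanning tree gives the first upper bound. If $r$ is adjacent to all other sensors, each sensor $i$ outputs $\pi_{ir}$ without communication.

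For the lower bound, take a protocol of cost $c$. There are $(m!)^{n-1}$ consistent inputs. Fix a random string that succeeds on at least two thirds of them. Let $\mathcal S_\tau$ be the set of label vectors output on successful inputs with transcript $\tau$. A correct label vector determines the input, so
$$\sum_\tau|\mathcal S_\tau|\ge\tfrac23(m!)^{n-1}.$$

Within $\mathcal S_\tau$, the data of sensor $i$ determine $\pi_i$, and hence $\pi_j=\pi_{ji}\pi_i$ for each neighbor $j$. The projection onto $\mathcal N[i]$ thus has at most $(m!)^{\deg i}$ elements.

Apply (F5) to the sets $\mathcal N[i]$ together with $\Delta-\deg i$ copies of each $\{i\}$. Every vertex is covered $\Delta+1$ times, so $|\mathcal S_\tau|^{\Delta+1}\le(m!)^{n\Delta}$. Summing over at most $2^c$ transcripts gives
$$2^c\ge\tfrac23(m!)^{n/(\Delta+1)-1}.\qquad∎$$

### F. Proof of Theorem 7.1

The upper bound is Lemma 5.1. For the lower bound, let some closed walk have winding number $d\ne0$, and choose an odd prime $r$ not dividing $d$. Form $N=\lfloor m/r\rfloor$ disjoint blocks of targets, each identified with $\mathbb Z_r$.

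Given $S,T\subseteq[N]$, let $x$ act by $z\mapsto z+1$ on the blocks in $S$, and let $y$ act by $z\mapsto-z$ on the blocks in $T$. Each fixes all other targets. The commutator $\gamma=xyx^{-1}y^{-1}$ adds $2$ on the blocks in $S\cap T$ and fixes everything else.

On $\mathbb Z_8$, set
$$\rho_{01}=x,\qquad\rho_{23}=y,\qquad\rho_{45}=x^{-1},\qquad\rho_{67}=y^{-1}.$$
Reversed pairs carry the inverses, and all other pairs of equal or adjacent points carry $e$. Put $\pi_{ij}=\rho_{w(i)w(j)}$. The product along a closed walk of winding number $d'$ is conjugate to $\gamma^{d'}$. Since $r\nmid2d$, the input is consistent exactly when $S\cap T=\emptyset$.

A party holding $S$ can simulate the sensors with $w(i)\in\{0,1,4,5\}$, and a party holding $T$ can simulate the rest. By (F4), the cost is $\Omega(N)=\Omega(m)$. ∎

### G. Proof of Theorem 7.2

From a finite presentation, compute a finite connected simplicial complex $W$ with the presented fundamental group. Subdivide it barycentrically until every cycle of length three or four in its 1-skeleton lies in the closed star of a vertex of the original $W$. This condition can be checked. It eventually holds because the mesh tends to zero and the open stars have a positive Lebesgue number.

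Let $\mathcal G$ be the resulting 1-skeleton. Its cycles of length three and four are contractible in $W$, and they include the boundaries of all triangles of the subdivision. Hence $A_1(\mathcal G)\cong\pi_1(W)$. By Theorem 6.4, $R(\mathcal G,m)$ is bounded exactly when this group has no nontrivial finite quotient. The first claim follows from (F6).

Suppose that a positive, rational-valued, computable $\kappa(n)$ could replace $\kappa(\mathcal G)$. Given $\mathcal G$, compute $m$ with $\kappa(n)\sqrt m-7>3(n-1)$. If $\mathcal G$ is twistable, Algorithm 1 cannot decide consistency for this $m$, so some locally consistent input with $m$ targets is inconsistent. A search through the finitely many inputs with $m$ targets would then decide twistability, contradicting the first claim. ∎
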